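\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Allocation among nonnegative ultra valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ultra valuations include the substitutes valuations and allow unbounded complementarities.
This paper determines how well welfare can be maximized among agents with nonnegative ultra valuations.
For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm using value queries obtains a fraction $1-1/e-\varepsilon$ of the optimum.
No larger constant than $1-1/e$ can be guaranteed unless $\mathrm{P}=\mathrm{NP}$, even for monotone valuations.
The algorithm also applies to nonnegative substitutes valuations with arbitrary restrictions on bundle sizes.
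For some constant $c>0$, obtaining a fraction $1-c$ of the optimum on $n$ items requires $2^{\Omega(n)}$ bits of communication.
If nonnegative ultra valuations are drawn independently from known, finitely supported distributions, one anonymous tariff, made of an entry fee and item prices, obtains a constant fraction of the expected optimum.
\end{abstract}

\section{Introduction}

The best understood combinatorial auctions are those without complementarities.
Among agents with the substitutes valuations of Kelso and Crawford~\cite{KC}, an optimal allocation can be found in polynomial time~\cite{Mur96}.
For monotone submodular valuations, Lehmann, Lehmann and Nisan~\cite{LLN} obtained half of the optimal welfare and Vondr\'ak~\cite{Von} a fraction $1-1/e$.
For general monotone valuations no constant fraction can be guaranteed unless $\mathrm{P}=\mathrm{NP}$~\cite{LOS}.
Between these extremes, hierarchies such as that of Feige et al.~\cite{MPH} give guarantees that deteriorate with the number of items that may complement one another.

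Ultra valuations extend the substitutes valuations in another direction.
They are the well-layered maps of Dress and Terhalle~\cite{DT}, for which demand can be computed greedily.
Lehmann~\cite{Leh} characterized them by an exchange property and showed that they include all symmetric valuations, so that any number of items may be complementary.
He asked for the computational and communication complexity of their allocation problem, and for a solution concept suited to markets of such agents.
Feldman and Yashin~\cite{FY} recently extended optimal contract design from substitutes to ultra functions, and noted that the corresponding question for welfare remained open.

The main result of this paper is that the approximation threshold for nonnegative ultra valuations is $1-1/e$.
We know of no earlier constant approximation for this class.
The closest result is due to Bar-Noy and Rabanca~\cite{BR}, who obtained the tight ratio $1-1/e$ for \emph{additive} agents with prescribed sets of admissible bundle sizes.
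In their problem the value of a choice of agents and sizes is the restriction of a monotone submodular function.
This fails for ultra valuations, already with two pairs of shoes.
We prove that the inequality on which submodular maximization rests nevertheless holds, up to a small error, when bundles are small and a small fraction of the items is left unallocated.
We combine this inequality with the local search of Buchbinder and Feldman~\cite{BF}, which builds on that of Filmus and Ward~\cite{FW}.

Two further results address communication and the solution concept.
Exponential communication is needed even to come within a fixed factor, close to one, of the optimum.
And although a competitive equilibrium may not exist, an anonymous posted tariff secures a constant fraction of the welfare for independent, nonnegative ultra valuations.
Feldman, Gravin and Lucier~\cite{FGL} proved such a result, with item prices alone and the fraction $1/2$, for fractionally subadditive valuations.

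\section{Basic notions and notations}

Let $\Omega$ be a set of $n$ items. Its subsets are \emph{bundles}, and the bundles of size $k$ form the \emph{$k$-slice}.
We write $A+x$ and $A-x$ for the addition and removal of an element, and $a^+$ for $\max(a,0)$.
For $p\in\mathbb{R}^\Omega$ we put $p(A)=\sum_{x\in A}p_x$.
The coordinatewise maximum and minimum are denoted $\vee$ and $\wedge$.

A \emph{valuation} is a function $v:2^\Omega\to\mathbb{R}$, always normalized by $v(\emptyset)=0$.
It is \emph{symmetric} if $v(A)$ depends only on $|A|$.
Monotone valuations are nonnegative.

\begin{definition}[\cite{Leh}]
A valuation $v$ is an \emph{ultra} valuation if, whenever $|A|\le|B|$ and $x\in A-B$, some $y\in B-A$ satisfies
\[
\textbf{Exchange}\qquad v(A)+v(B)\le v(A-x+y)+v(B-y+x).
\]
\end{definition}

Put $c_A(x,y)=v(A+x+y)-v(A+x)-v(A+y)+v(A)$.
By Theorem~2 of~\cite{Leh}, \textbf{Exchange} is equivalent to the property \textbf{Ultra}: for distinct $x,y,z\notin A$, the largest of $c_A(x,y)$, $c_A(x,z)$, $c_A(y,z)$ occurs at least twice.
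Substitutes valuations, and in particular matroid rank functions, are ultra.
Adding an additive or a symmetric valuation clearly preserves \textbf{Exchange}.

There are $m$ agents, with valuations $v_1,\dots,v_m$.
An \emph{allocation} is a family of disjoint bundles $A_1,\dots,A_m$. Its \emph{welfare} is $\sum_j v_j(A_j)$, and $\OPT$ is the largest welfare.
Algorithms learn rational values $v_j(A)$ by value queries.

\section{Plan of this paper}

Section~\ref{sec:bids} replaces a valuation by its slices and collects known facts.
Section~\ref{sec:examples} gives examples and shows why submodular maximization does not apply directly.
Section~\ref{sec:gain} proves the central inequality, \textbf{Gain}.
Section~\ref{sec:search} derives the algorithm, and Section~\ref{sec:hard} shows that its ratio is optimal.
Section~\ref{sec:comm} treats communication and Section~\ref{sec:tariff} posted tariffs.
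Section~\ref{sec:conclusion} lists open questions.
Appendix~\ref{app} proves the facts used in Section~\ref{sec:bids}.

\section{Bids and their prices}\label{sec:bids}

\begin{definition}
A \emph{bid} $b$ consists of a size $k_b\in\{1,\dots,n\}$ and a nonnegative function $\omega_b$, defined on the whole $k_b$-slice, that satisfies \textbf{Exchange} on this slice.
\end{definition}

A bid is thus a nonnegative valuated matroid~\cite{DW} whose underlying matroid is uniform.
In the \emph{bid problem}, each agent submits a list of bids.
We accept at most one bid per agent and give the accepted bids disjoint bundles of the required sizes, so as to maximize the total value.
The optimum is again called $\OPT$.
A nonnegative ultra valuation amounts to $n$ bids, one for each slice.

The following notions ignore which agent submitted a bid. Two copies of a bid count as distinct bids.
For a set $I$ of bids let $k(I)=\sum_{b\in I}k_b$, and call $I$ \emph{feasible} if $k(I)\le n$.
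An \emph{assignment} for $I$ is a family of disjoint bundles $A_b$, $b\in I$, with $|A_b|=k_b$.
The items it does not use form its \emph{leftover}.
For feasible $I$, let $F(I)$ be the maximum of $\sum_b\omega_b(A_b)$ over assignments, and write $F(O\mid I)=F(I\cup O)-F(I)$.
For every $I$, feasible or not, put
\[
u_b(p)=\max_{|A|=k_b}\bigl(\omega_b(A)-p(A)\bigr),\qquad
L(I,p)=p(\Omega)+\sum_{b\in I}u_b(p).
\]

The next two lemmas belong to Murota's discrete convex analysis~\cite{Mur96,Mur03}. They are derived in Appendix~\ref{app}.

\begin{lemma}\label{le:dual}
Let $I$ be feasible.
\begin{enumerate}
\item An optimal assignment for $I$ can be found in polynomial time.
\item $F(I)=\min_{p\ge0}L(I,p)$. Every minimizer vanishes on the leftover of every optimal assignment.
\item If $D$ is the leftover of an optimal assignment for $I$ and $I'\supseteq I$ is feasible, then some optimal assignment for $I'$ has its leftover inside $D$.
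\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:lattice}
Every $u_b$ is nonincreasing and satisfies $u_b(p)+u_b(p')\ge u_b(p\vee p')+u_b(p\wedge p')$.
For all sets of bids $I,I'$,
\begin{equation}\label{eq:lattice}
L(I,p)+L(I',p')\ge L(I\cup I',p\vee p')+L(I\cap I',p\wedge p').
\end{equation}
\end{lemma}

The following consequence is a form of the fact that substitutes bidders are substitutes for each other~\cite{AM}.

\begin{corollary}\label{co:sub}
$F$ is monotone and submodular on the subsets of any feasible set.
\end{corollary}
\begin{proof}
A new bid can be served from the leftover, at a nonnegative value.
For submodularity, apply~\eqref{eq:lattice} to minimizers for $I$ and $I'$.
\end{proof}

\section{Examples}\label{sec:examples}

If $d$ is an ultrametric on $\Omega$, the diversity $v(A)=\sum_{\{x,y\}\subseteq A}d(x,y)$, studied in~\cite{GP}, has $c_A=d$. It is a monotone, supermodular ultra valuation.

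Consider next an agent who needs $N$ items of any kind before it can use the items of a set $T$:
\begin{equation}\label{eq:fixed}
v(A)=\min\bigl(|A\cap T|,(|A|-N)^+\bigr)=(|A|-N)^+-(|A-T|-N)^+ .
\end{equation}
The first expression shows that $v$ is monotone.
The second is the sum of a symmetric valuation and a concave function of $|A-T|$.
For the latter, $c_A(x,y)$ has one nonpositive value when $x,y\notin T$ and is zero otherwise. So \textbf{Ultra} holds.

The bid problem also covers agents that are not ultra.
An agent with a nonnegative substitutes valuation may be restricted to the empty bundle and to any set of sizes, for instance by a lower quota.
An agent may also submit the maximum of a list of nonnegative ultra valuations.

Single-minded valuations are in general not ultra.
If a bundle is worth $1$ when it contains $x$ and $y$, and $0$ otherwise, then $c_\emptyset(x,y)=1$ and $c_\emptyset(x,z)=c_\emptyset(y,z)=0$.
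In particular, contrary to a remark in Section~10 of~\cite{Leh}, a sum of ultra valuations on disjoint sets of items need not be ultra.

Finally, in spite of Corollary~\ref{co:sub}, $F$ may have no monotone submodular extension to all sets of bids.
Take two left shoes and two right shoes.
Bids $a,a'$, of size one, value a left shoe at $1$. Bids $b,b'$ do the same for a right shoe.
Bid $c$, of size two, values a matching pair at $1$. All other values are $0$.
Then $F(a'\mid\{a,c\})=F(b'\mid\{b,c\})=0$ and $F(\{a,b,c\})=3$.
A submodular extension would give the five bids a value of at most $3$, whereas $F(\{a,a',b,b'\})=4$.

\section{The Gain property}\label{sec:gain}

A monotone submodular function satisfies $\sum_{o\in O}F(o\mid I)\ge F(O)-F(I)$.
The usual proof passes through $I\cup O$, which for us is infeasible.
We pass instead through $L(I\cup O,p)$, which is always defined.
The difficulty is that $u_b(p)$ can be negative, since a bid must buy exactly $k_b$ items.
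It is nonnegative if $k_b$ items have price zero, and we shall keep enough items at price zero by giving up a small part of $O$.

In this section and the next, $\ell\ge10$ is an integer and
\[
\delta=1/\ell,\qquad \eta=\delta^2/4,\qquad \beta=\delta\,2^{-1/\eta-2}.
\]
Note that $1/\beta$ is an integer and that $\beta\le\delta^4/6\le\eta$.

\begin{theorem}\label{the:gain}
Let $G,R,O$ be disjoint sets of bids with $r=n-k(G)>0$.
Assume that every bid of $R\cup O$ has size at most $\beta r$, that $k(R)\le(1-\delta)r$ and that $k(O)\le r$.
Then $I=G\cup R$ satisfies
\[
\textbf{Gain}\qquad \sum_{o\in O}F(o\mid I)\ge(1-\delta)F(G\cup O)-F(I).
\]
\end{theorem}

\begin{proof}
Divide $O$ into batches $O_1,\dots,O_t$, closing a batch as soon as its total size reaches $\eta r$.
Then $k(O_h)\le2\eta r$ for all $h$, and $t\le1/\eta+1$.
Fix an optimal assignment for $G\cup O$, and let $w_h\ge0$ be the value that the bids of $O_h$ receive in it.

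Let $D$ be the leftover of an optimal assignment for $I$.
We have $|D|\ge\delta r\ge2\eta r$, so every $I\cup O_h$ is feasible.
By Lemma~\ref{le:dual} there are $D_h\subseteq D$ and $p^h\ge0$ such that
\[
|D-D_h|=k(O_h),\qquad p^h=0\text{ on }D_h,\qquad F(I\cup O_h)=L(I\cup O_h,p^h).
\]

Define the \emph{type} of an item $x\in D$ to be the set $\{h: x\notin D_h\}$.
Call $x$ \emph{common} if at least $\beta r$ items of $D$ have its type.
At most $2^t\beta r\le\delta r/2$ items of $D$ are not common, so at least $\delta r/2$ are common.
For each $h$, the type of a uniformly random common item therefore contains $h$ with probability at most $2\eta r/(\delta r/2)=\delta$.
Hence some common item has a type $Q$ with $\sum_{h\in Q}w_h\le\delta F(G\cup O)$.

Let $Z$ be the set of items of type $Q$, so that $|Z|\ge\beta r$.
Let $H=\{1,\dots,t\}-Q$ and $O_H=\bigcup_{h\in H}O_h$.
Restricting the fixed assignment gives
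\begin{equation}\label{eq:kept}
F(G\cup O_H)\ge(1-\delta)F(G\cup O).
\end{equation}
If $H$ is empty, \textbf{Gain} follows from~\eqref{eq:kept} and monotonicity.
Otherwise let $\bar p=\bigvee_{h\in H}p^h$. This vector vanishes on $Z$.

Merge the pairs $(I\cup O_h,p^h)$, $h\in H$, one at a time using~\eqref{eq:lattice}.
In each of the $|H|-1$ steps the intersection is $I$, and contributes at least $F(I)$ by Lemma~\ref{le:dual}. Thus
\begin{equation}\label{eq:merge}
\sum_{h\in H}F(O_h\mid I)\ge L(I\cup O_H,\bar p)-F(I).
\end{equation}
Every $b\in R$ can take $k_b$ items of $Z$ at no cost, so $u_b(\bar p)\ge0$. Therefore
\begin{equation}\label{eq:drop}
L(I\cup O_H,\bar p)\ge L(G\cup O_H,\bar p)\ge F(G\cup O_H).
\end{equation}
Lastly, Corollary~\ref{co:sub} gives $\sum_{o\in O_h}F(o\mid I)\ge F(O_h\mid I)\ge0$ for every $h$.
Sum over $h$ and apply~\eqref{eq:merge}, \eqref{eq:drop} and~\eqref{eq:kept}.
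\end{proof}

\section{Searching for an allocation}\label{sec:search}

The algorithm guesses the largest accepted bids and chooses the others by local search.
The potential $\Phi$ below, and the telescoping in its analysis, are those of Buchbinder and Feldman~\cite{BF}.
We subtract a penalty that keeps the search in the region where \textbf{Gain} holds.

Fix a set $G$ of bids, at most one per agent, with $r=n-k(G)>0$, and a number $V>0$ with $V\ge\OPT$.
A bid is \emph{small} if its size is at most $\beta r$ and its agent has no bid in $G$.
A \emph{state} $S$ is a set of small bids, at most one per agent, each carrying a color from $\{1,\dots,\ell\}$.
Its \emph{load} is $s(S)=k(S)/r$.
For a set $C$ of colors, let $S_C$ be the set of bids of $S$ with colors in $C$.
When $s(S)\le1$, let $f_i(S)$ be the average of $F(G\cup S_C)$ over all $C$ of size $i$. Put $\lambda=1+\delta$ and
\[
\Phi(S)=\sum_{i=1}^{\ell}\frac{\lambda^{i-1}}{i}f_i(S),\qquad
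\pi(s)=\frac{3V}{\delta^3}\bigl((s-1+3\delta)^+\bigr)^2 .
\]
A \emph{move} chooses an agent, removes its bid from the state if it has one, and optionally inserts one of its small bids with any color.
The search starts from the empty state. It makes moves that raise $\Phi(S)-\pi(s(S))$ by at least $\delta V/m$, until there is none.

\begin{lemma}\label{le:stop}
Every state reached has load at most $1-2\delta$, and the search makes at most $3m/\delta^2$ moves.
\end{lemma}
\begin{proof}
Every state of load at most $1$ has $0\le\Phi\le3\ell\,\OPT\le3V/\delta$.
A move from a state of load at most $1-2\delta$ leads to a load below $1$, so it can be evaluated.
The objective starts nonnegative and increases, so $\pi\le3V/\delta$ after every accepted move.
This means that the load is at most $1-2\delta$.
The objective never exceeds $3V/\delta$, which bounds the number of moves.
\end{proof}

\begin{lemma}\label{le:local}
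Let $S$ be the final state. Let $O$ be a set of small bids, at most one per agent, with $k(O)\le(1-3\delta)r$. Then
\[
F(G\cup S)\ge(1-1/e-\delta)(1-\delta)F(G\cup O)-2\delta V.
\]
\end{lemma}
\begin{proof}
Regard the bids of $O$ as new copies, so that $O\cap S=\emptyset$.
The formula for $\Phi$ makes sense for any colored set of load at most $1$, and $\Phi$ is submodular on the subsets of such a set by Corollary~\ref{co:sub}.
For $o\in O$ let $a(o)$ be the average, over the $\ell$ colors of $o$, of $\Phi(S+o)-\Phi(S)$.
For $b\in S$ let $d(b)=\Phi(S)-\Phi(S-b)$.

Let $b_j$ and $o_j$ be the bids of agent $j$ in $S$ and $O$. For a missing bid, take the size and the value of $a$ or $d$ to be zero.
Write $s=s(S)$ and $h_j=(k_{o_j}-k_{b_j})/r$.
By submodularity, replacing $b_j$ by $o_j$ changes $\Phi$ by at least $a(o_j)-d(b_j)$ on average over the color.
No move is accepted at $S$, so
\[
a(o_j)-d(b_j)\le\pi(s+h_j)-\pi(s)+\frac{\delta V}{m}
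\le\pi'(s)h_j+\frac{3V}{\delta^3}h_j^2+\frac{\delta V}{m}.
\]
Either $\pi'(s)=0$, or $\pi'(s)>0$ and $s>1-3\delta\ge k(O)/r$. In both cases $\pi'(s)\sum_jh_j\le0$.
Moreover $\sum_jh_j^2\le\beta\sum_j|h_j|\le2\beta\le\delta^4/3$. Hence
\begin{equation}\label{eq:local}
\sum_{o\in O}a(o)\le\sum_{b\in S}d(b)+2\delta V.
\end{equation}

Write $f_i=f_i(S)$ and $\Theta=(1-\delta)F(G\cup O)$.
A random color lies in a given set of $i$ colors with probability $i\delta$.
Theorem~\ref{the:gain}, applied with $R=S_C$ for each $C$, gives
\[
\sum_{o\in O}a(o)\ge\delta\sum_{i=1}^{\ell}\lambda^{i-1}(\Theta-f_i).
\]
For $c\in C$, the sum of $F(b\mid G\cup S_C-b)$ over the bids $b$ of color $c$ is at most $F(G\cup S_C)-F(G\cup S_{C-c})$, by Corollary~\ref{co:sub}.
Summing over $c\in C$ and averaging over $C$ gives
\[
\sum_{b\in S}d(b)\le\sum_{i=1}^{\ell}\lambda^{i-1}(f_i-f_{i-1}).
\]
Substituting both bounds in~\eqref{eq:local},
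\[
(\lambda^\ell-1)\Theta\le\sum_{i=1}^{\ell}(\lambda^if_i-\lambda^{i-1}f_{i-1})+2\delta V
\le\lambda^\ell F(G\cup S)+2\delta V.
\]
Since $\lambda^{\ell+1}\ge e$, we have $\lambda^{-\ell}\le1/e+\delta$, and the claim follows.
\end{proof}

\begin{theorem}\label{the:main}
For every fixed $\varepsilon>0$ there is a deterministic algorithm for the bid problem that uses value queries, runs in polynomial time and obtains at least $(1-1/e-\varepsilon)\OPT$.
In particular this holds for the allocation problem among nonnegative ultra valuations.
\end{theorem}
\begin{proof}
Choose $\ell\ge10$ with $11\delta\le\varepsilon$, and let $K=\ell/\beta$.
Let $V_0=\max_bF(\{b\})$, which we may assume positive.
Since $V_0\le\OPT\le mV_0$, one of the numbers $V=2^iV_0$, $0\le i\le\lceil\log_2m\rceil$, satisfies $\OPT\le V\le2\,\OPT$.

Enumerate all feasible sets $G$ of at most $K$ bids, at most one per agent. Each is a candidate solution.
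When $k(G)<n$, also run the search for each $V$, and take $G\cup S$ as a candidate.
A run that violates the bounds of Lemma~\ref{le:stop} has $V<\OPT$ and is abandoned.
Return an optimal assignment for the best candidate.
By Lemma~\ref{le:dual} this takes polynomial time.

Fix an optimal solution. If it has at most $K$ bids, it is a candidate.
Otherwise order its bids by nonincreasing size and cut the first $K$ into $\ell$ consecutive blocks of $1/\beta$ bids.
Some block receives a value of at most $\delta\,\OPT$.
Let $G$ be the set of bids before this block and $O'$ the set of all bids after it.
The block uses at most $r=n-k(G)$ items, so every bid of $O'$ is small. Also $k(O')\le r$.

Order $O'$ by nonincreasing value per item in the fixed solution, and let $O$ be the longest prefix with $k(O)\le(1-3\delta)r$.
Either $O=O'$ or $k(O)\ge(1-4\delta)r$. In both cases $O$ keeps a fraction $1-4\delta$ of the value of $O'$.
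Thus $F(G\cup O)\ge(1-5\delta)\OPT$.
By Lemma~\ref{le:local}, the run for this $G$ and the right $V$ obtains at least
\[
\bigl((1-1/e-\delta)(1-\delta)(1-5\delta)-4\delta\bigr)\OPT\ge(1-1/e-11\delta)\OPT. \qedhere
\]
\end{proof}

The degree of the polynomial is $2^{O(1/\varepsilon^2)}$, so the algorithm is not practical.
In~\cite{Leh} an allocation must use every item. This makes a difference only for valuations that are not monotone, and it does not change the ratio.

\begin{corollary}
For nonnegative ultra valuations, Theorem~\ref{the:main} also holds if allocations must partition $\Omega$.
\end{corollary}
\begin{proof}
If $m\le2/\varepsilon$, try all vectors of bundle sizes with sum $n$ and use Lemma~\ref{le:dual}.
Otherwise apply Theorem~\ref{the:main} with $\varepsilon/2$ and give the leftover to the agent who receives the least value.
By nonnegativity, at most a fraction $1/m$ of the welfare is lost.
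\end{proof}

\section{The ratio is optimal}\label{sec:hard}

We adapt the reduction of Bar-Noy and Rabanca~\cite{BR}, replacing their size restrictions by the monotone valuations~\eqref{eq:fixed}.

\begin{theorem}\label{the:hard}
Unless $\mathrm{P}=\mathrm{NP}$, for no $\varepsilon>0$ does a polynomial-time algorithm guarantee $(1-1/e+\varepsilon)\OPT$ among monotone ultra valuations, even when they are given explicitly in the form~\eqref{eq:fixed}.
\end{theorem}
\begin{proof}
Given subsets $T_1,\dots,T_m$ of a set $U$ of size $N$, and $k\le m$, the maximum coverage problem asks for $k$ of them with the largest union.
Feige~\cite{Fei} showed that it has no polynomial-time $(1-1/e+\varepsilon)$-approximation unless $\mathrm{P}=\mathrm{NP}$.
Let $\Omega$ consist of $U$ and $kN$ new items, and give agent $j$ the valuation~\eqref{eq:fixed} with $T=T_j$.

An agent with positive value holds more than $N$ items, so there are at most $k$ such agents.
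The welfare is at most the size of the union of their sets.
Conversely, given $k$ sets, give each of their agents $N$ new items, and give each covered element to one of these agents whose set contains it.
The welfare then equals the size of the union.
\end{proof}

Nonnegativity cannot be dropped from Theorem~\ref{the:main}.
For $T\ne\emptyset$, the valuation with $v(A)=1-|A\triangle T|$ for all $A\ne\emptyset$ is the sum of an additive and a symmetric valuation.
Allocation among such agents is set packing, which has no constant approximation unless $\mathrm{P}=\mathrm{NP}$ (see~\cite{LOS}).

\section{Communication}\label{sec:comm}

Let the agents have unlimited computing power and communicate on a blackboard.
For substitutes valuations, polynomial communication suffices to find an optimal allocation~\cite{NS}.

\begin{theorem}\label{the:comm}
There is a constant $c>0$ such that, for infinitely many $n$, the following holds.
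Every randomized protocol that, with probability $2/3$, finds an allocation of welfare at least $(1-c)\OPT$ among $O(n)$ monotone ultra valuations uses $2^{\Omega(n)}$ bits.
This remains true if all but two of the valuations are public.
\end{theorem}

We use the locally testable codes of Panteleev and Kalachev~\cite[Theorem~1]{PK}; see also Dinur et al.~\cite{DELLM}.
For infinitely many $N$ there is a code $\mathcal{C}\subseteq\{0,1\}^N$ with $2^{\Omega(N)}$ words and minimum distance at least $2h$, for an integer $h=\Omega(N)$.
It is defined by parity checks, with $O(1)$ coordinates in each check and $O(1)$ checks on each coordinate.
A word that violates $t$ checks is within distance $O(t)$ of $\mathcal{C}$.
The matroids below are elementary split matroids~\cite{Split}, close to those of Balcan and Harvey~\cite{BH}.

\begin{proof}
Alice holds $X\subseteq\mathcal{C}$ and Bob holds $Y\subseteq\mathcal{C}$.
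Deciding whether $X\cap Y=\emptyset$ takes $\Omega(|\mathcal{C}|)$ bits, even with randomization~\cite{KS}.

\emph{The public agents.}
For each coordinate $i$, check $g$ and bit $\sigma$, create items $x_i$, $y_g$, $a_{i,\sigma}$, $b_{i,\sigma}$ and, if $i\in g$, an item $e_{i,g,\sigma}$. Then $n=\Theta(N)$.
For each $i,\sigma$, and for each $g$ and each $\tau\in\{0,1\}^g$ that satisfies $g$, define the \emph{targets}
\begin{align*}
T_{i,\sigma}&=\{x_i,a_{i,1-\sigma},b_{i,1-\sigma}\}\cup\{e_{i,g,\sigma}:g\ni i\},\\
T_{g,\tau}&=\{y_g\}\cup\{e_{i,g,1-\tau_i}:i\in g\}.
\end{align*}
Each target $T$ has an agent, whose value for $B$ is $|B\cap T|$, plus a bonus of $|T|$ if $|B|\ge|T|$.
This valuation is monotone, and it is the sum of an additive and a symmetric one.

\emph{The private agents.}
For $z\in\mathcal{C}$ put $A_z=\{a_{i,z_i}:1\le i\le N\}$. Two such sets share at most $N-2h$ items.
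Call a set $B$ of $a$-items independent if $|B|\le N$ and $|B\cap A_z|\le N-h$ for every $z\in\mathcal{C}-X$.

This defines a matroid. Indeed, let $B,B'$ be independent with $|B|<|B'|$.
At most one $z$ gives a tight constraint for $B$, since two would force $|B|\ge2(N-h)-(N-2h)=N$.
If none does, any item of $B'-B$ can be added to $B$.
If $z$ does, then $|B'-A_z|>|B-A_z|$, and an item of $B'-B-A_z$ can be added.

Let $\rho$ be the rank function, all other items being loops.
Then $\rho(A_z)=N$ for $z\in X$, and $\rho(A_z)\le N-h$ for $z\notin X$.
Alice has the monotone ultra valuation $|B|+2\rho(B)$.
Bob's valuation is defined in the same way from $Y$ and the $b$-items.

\emph{The gap.}
Write the welfare of an allocation as $2n+2N-\Delta$. Then $\Delta$ is the sum of the following nonnegative terms.
\begin{itemize}
\item Each unallocated item contributes $2$.
\item An agent with target $T$ and bundle $B$ contributes $2|B|$ minus its value.
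This is zero if $B\in\{\emptyset,T\}$. Otherwise it is at least $|B|$ when $|B|<|T|$, and at least $|B-T|\ge|B|/(|T|+1)$ when $|B|\ge|T|$.
\item Alice, with bundle $B$, contributes $(N-\rho(B))+(|B|-\rho(B))$, and similarly for Bob.
\end{itemize}
If $z\in X\cap Y$, the targets $T_{i,z_i}$ and $T_{g,z|_g}$, the set $A_z$ and its counterpart for Bob partition $\Omega$. This allocation has $\Delta=0$.

Suppose that $X\cap Y=\emptyset$, and take any allocation.
Call a target \emph{met} if its agent receives exactly that target.
Targets have bounded size, so by the list above all but $O(\Delta)$ of the items $x_i$ and $y_g$ lie in met targets.
Put $s_i=\sigma$ if $T_{i,\sigma}$ is met, and $s_i=0$ if neither target of $i$ is met.
If $T_{g,\tau}$ and $T_{i,s_i}$ are met and $i\in g$, their disjointness forces $\tau_i=s_i$.
So $s$ violates $O(\Delta)$ checks and is within distance $O(\Delta)$ of some $z\in\mathcal{C}$.

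By symmetry assume $z\notin X$.
For all but $O(\Delta)$ coordinates $i$, the target $T_{i,z_i}$ is met, and it contains $a_{i,1-z_i}$.
Thus Alice's bundle $B$ has only $O(\Delta)$ of the $a$-items outside $A_z$.
It follows that $\Delta\ge N-\rho(B)\ge h-O(\Delta)$, and so $\Delta=\Omega(n)$.

For small enough $c$, the welfare of a $(1-c)$-approximate allocation therefore decides whether $X$ and $Y$ meet.
Alice and Bob learn this welfare by exchanging $O(\log n)$ more bits.
\end{proof}

\section{Posted tariffs}\label{sec:tariff}

A \emph{tariff} consists of a fee $\phi\ge0$ and item prices $p\ge0$. A nonempty bundle $A$ costs $\phi+p(A)$.
The agents arrive in an order that is independent of their valuations.
Each buys a bundle of largest utility among the remaining items, breaking ties without knowledge of later agents.

Item prices alone can lose a factor $n-1$, as an example of~\cite{FGL} shows.
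The first agent values every nonempty bundle at $1$, and the second values only $\Omega$, at $n-1$.
Both valuations are symmetric. If the second agent is willing to pay for $\Omega$, the first buys an item.

\begin{theorem}\label{the:tariff}
Let $v_1,\dots,v_m$ be drawn independently from finitely supported distributions over nonnegative ultra valuations.
There is a tariff, depending only on the distributions, whose expected welfare is at least $\E[\OPT]/4102$ for every arrival order.
\end{theorem}

No attempt is made to optimize the constant.
We first bound, by an additive function, the harm done to a bid by removing items.
For a bid $\omega$ of size $k$, let $\hat\omega(Y)$ be the largest value of a bundle of size $k$ inside $Y$, and $0$ if $|Y|<k$.

\begin{lemma}\label{le:robust}
Let $\omega$ be a bid of size $k$, and let $A\subseteq\Gamma\subseteq\Omega$ with $|A|=k$ and $|\Gamma|\ge2k$.
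There is $q\in\mathbb{R}_{\ge0}^\Omega$ with $q(\Omega)\le64\,\omega(A)$ such that
\[
\hat\omega(\Gamma-X)\ge\omega(A)/2-q(X)\qquad\text{for all }X\subseteq\Omega.
\]
\end{lemma}
\begin{proof}
If $\omega(A)=0$ take $q=0$. Otherwise scale so that $\omega(A)=1$.
For $X\subseteq\Gamma$ let $\kappa(X)=(1-\hat\omega(\Gamma-X))^+$.
The function $\kappa$ is monotone, takes values in $[0,1]$ and vanishes when $X\cap A=\emptyset$.

Suppose that $Y\subseteq\Gamma$ and $|Y|\le|\Gamma|/2$.
For $X\subseteq Y$, the number $\hat\omega(\Gamma-X)$ is the utility of the bid when $\Gamma-X$ is free and all other items have one very high price.
By Lemma~\ref{le:lattice} it is submodular in $X$.
The positive part of a monotone supermodular function is supermodular, so $\kappa$ is supermodular on the subsets of $Y$.

For an integer $t\ge2$, let $\mu_t$ be the maximum of $\E\,\kappa(X)$ over random sets $X\subseteq\Gamma$ that contain each item with probability at most $1/(2t^2)$.
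Take $t$ independent copies $X_1,\dots,X_t$ of a maximizer, and let $Y_i$ be the set of items lying in at least $i$ of them.
By Markov's inequality, $|Y_1|>|\Gamma|/2$ with probability at most $1/t$.
Outside this event, repeatedly replacing two incomparable sets by their union and intersection gives
\[
\sum_i\kappa(X_i)\le\sum_i\kappa(Y_i)\le1+t\,\kappa(Y_2).
\]
An item lies in $Y_2$ with probability at most $\binom t2/(4t^4)\le1/(2(2t)^2)$.
Hence $t\mu_t\le2+t\mu_{2t}$.
Since $\mu_t\le k/(2t^2)$ tends to $0$, iteration gives $\mu_8\le\frac28+\frac2{16}+\dots=\frac12$.

By linear programming duality there are a real $\alpha$ and a vector $q\ge0$, supported on $\Gamma$, with $\alpha+q(\Gamma)/128\le1/2$ and $\kappa(X)\le\alpha+q(X)$ for all $X\subseteq\Gamma$.
Taking $X=\emptyset$ shows that $\alpha\ge0$.
So $q(\Gamma)\le64$ and $\kappa(X)\le1/2+q(X)$.
\end{proof}

The proof below uses the resampling argument of~\cite{FGL}. Obtaining prices from duality follows~\cite{DKL}.

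\begin{proof}[Proof of Theorem~\ref{the:tariff}]
Fix an optimal allocation for each profile $v$.
Let $A_j(v)$ be the bundle of agent $j$ if it has at most $n/4$ items, and $\emptyset$ otherwise.
Let $W=\E\sum_jv_j(A_j(v))$ and $M=\E\max_{j,B}v_j(B)$.
At most three bundles have more than $n/4$ items, so $\E[\OPT]\le W+3M$.
It suffices to find one tariff with expected welfare at least $M/2$ and another with at least $W/4096$.

The first has fee $M/2$ and no item prices, as in the classical prophet inequality (see~\cite{KW}).
Let $\xi$ be the probability that nobody buys.
The expected revenue is at least $(1-\xi)M/2$.
The expected total utility is at least $\xi\sum_j\E(\max_Bv_j(B)-M/2)^+\ge\xi M/2$.

The second has no fee. Assume $W>0$, put $P=W/16$, and let $\theta$ be uniform in $[2P/n,3P/n]$, independently of everything else.
For $p\ge0$ with $p(\Omega)\le P$, the set $C=\{x:p_x\le\theta\}$ has at least $n/2$ items.
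Let $q_j^{v,C}$ be given by Lemma~\ref{le:robust} for the slice of $v_j$ that contains $A=A_j(v)$, with $\Gamma=C\cup A$. Take it to be $0$ if $A=\emptyset$.
The law of $C$ depends continuously on $p$. So
\[
p\longmapsto\frac1{1024}\,\E\sum_jq_j^{v,C}
\]
is a continuous map of $\{p\ge0:p(\Omega)\le P\}$ into itself.
Let $p$ be a fixed point, which exists by Brouwer's theorem.

Let $X_j$ be the set of items sold before agent $j$ arrives, and $X$ the set of all items sold.
Let $v'$ be an independent copy of $v$, and put $w=(v_j,v'_{-j})$ and $A=A_j(w)$.
Agent $j$ may buy its best bundle of size $|A|$ in $(C\cup A)-X_j$, or nothing if there is no such bundle.
Its utility is therefore at least
\[
w_j(A)/2-q_j^{w,C}(X_j)-p(A)-3P|A|/n .
\]
Both $w$ and $v'$ are independent of $(X_j,C)$ and they have the same law, so we may replace $w$ by $v'$ in the expectation.
We may then replace $X_j$ by the larger set $X$, which is independent of $(v',C)$.
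Summing over $j$, the expected total utility $U$ satisfies
\[
U\ge W/2-1024\,\E\,p(X)-4P=W/4-1024\,\E\,p(X).
\]
Since $U\ge0$, the expected welfare $U+\E\,p(X)$ is at least $W/4096$.
\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}

Among nonnegative ultra valuations, every ratio below $1-1/e$ can be achieved in polynomial time, and no ratio above it unless $\mathrm{P}=\mathrm{NP}$.
The positive results use only nonnegativity and \textbf{Exchange} within each slice.
Several questions remain.
\begin{itemize}
\item Can the ratio $1-1/e$ itself be reached, or the running time be made polynomial in $1/\varepsilon$?
\item What is the best ratio achievable with polynomial communication? Theorems~\ref{the:main} and~\ref{the:comm} place the threshold between $1-1/e$ and $1-c$.
\item What is the best constant in Theorem~\ref{the:tariff}, and can such a tariff be computed efficiently?
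\item Without distributional information, does a truthful polynomial-time mechanism achieve a constant ratio?
\end{itemize}

\appendix
\section{Technical lemmas}\label{app}

Identify bundles with their indicator vectors, and extend functions by $-\infty$ to $\mathbb{Z}^\Omega$.
A function on a slice satisfies \textbf{Exchange} exactly when it is M-concave.
We use three results of Murota.
\begin{enumerate}
\item[(a)] The sum of two valuated matroids can be maximized in polynomial time, given value oracles and a base of each~\cite{Mur96}.
\item[(b)] The supremal convolution of M-concave functions with finite domains is M-concave. So is a nonempty restriction of an M-concave function to an integer box~\cite[Theorem~6.13]{Mur03}.
\item[(c)] If $z^*$ maximizes the sum of M$^\natural$-concave functions $f$ and $g$, with a finite value, then for some $p$ it maximizes both $f(z)-p\cdot z$ and $g(z)+p\cdot z$~\cite[Theorem~8.17]{Mur03}. M-concave and separable concave functions are M$^\natural$-concave.
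\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{le:dual}]
For the first claim, apply (a) on the ground set $I\times\Omega$.
One valuated matroid is the direct sum of the $\omega_b$.
The other is zero on its bases, which are the sets of $k(I)$ pairs with distinct items.

For the second, any assignment and any $p\ge0$ satisfy
\[
L(I,p)\ge\sum_b\omega_b(A_b)+p(\text{leftover}).
\]
So it suffices to find $p\ge0$ with $L(I,p)=F(I)$.
Let $f(z)$ be the largest total value of bundles of sizes $k_b$, $b\in I$, that use each item $x$ exactly $z_x$ times. It is M-concave by (b).
Let $g(z)$ be $0$ if $z\le\mathbf 1$ and $-\infty$ otherwise.
The maximum of $f+g$ is $F(I)$. Take $z^*$ and $p$ from (c).
Since $z^*$ maximizes $p\cdot z$ over $z\le\mathbf1$, we have $p\ge0$ and $p\cdot z^*=p(\Omega)$.
Since $z^*$ maximizes $f(z)-p\cdot z$, we have $F(I)-p(\Omega)=\sum_bu_b(p)$.

For the third, note that $f$ satisfies \textbf{Exchange} on the $k(I)$-slice by (b), and that $T=\Omega-D$ maximizes it there.
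Choose an optimal assignment for $I'$ in which the set $T'$ of items given to $I$ has the largest intersection with $T$.
Suppose that some $x\in T$ is in its leftover.
For some $y\in T'-T$,
\[
f(T)+f(T')\le f(T-x+y)+f(T'-y+x),
\]
and hence $f(T'-y+x)\ge f(T')$.
Serving $I$ from $T'-y+x$ gives an optimal assignment with a larger intersection, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:lattice}]
Clearly $u_b$ is nonincreasing.
Submodularity may be checked on two coordinates $x\ne y$ at a time.
Let $p^x$ and $p^y$ arise from $p$ by raising the price of $x$ and of $y$ respectively.
Let $A$ be optimal at $p^x\vee p^y$ and $B$ optimal at $p$.
We need bundles whose utilities at $p^x$ and $p^y$ sum to at least $u_b(p^x\vee p^y)+u_b(p)$.

If $y\notin B-A$, use $A$ at $p^x$ and $B$ at $p^y$. The case $x\notin B-A$ is symmetric.
If $x,y\in B-A$, \textbf{Exchange} gives $z\in A-B$ with
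$\omega_b(B-x+z)+\omega_b(A-z+x)\ge\omega_b(A)+\omega_b(B)$.
Use $B-x+z$, which avoids $x$, at $p^x$, and $A-z+x$, which avoids $y$, at $p^y$.

Inequality~\eqref{eq:lattice} follows by using submodularity for the bids of $I\cap I'$ and monotonicity for the others.
\end{proof}

\end{document}
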